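# Distribution-Agnostic Database De-Anonymization Over Growing Alphabets: Algorithms and a Nearly Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over a fixed alphabet, two noisy databases with $n$ attributes and $m=2^{\Theta(n)}$ users can be matched under column repetitions from $\omega(\log n)$ seeds, and ignorance of the distributions costs no rate. We ask how far this extends when the alphabet size $q$ grows at most polynomially in $n$ and the attacker must run in time polynomial in $m$. We give two distribution-agnostic schemes that work at every positive rate below the distribution-aware capacity. The first uses no seeds and takes time $m^{O(1)}2^{\tilde O(q^2/n^2)}$, which is polynomial for $q\le n^{3/2}/\log^9 n$. The second takes polynomial time and uses $\tilde O(1+q^2/n^2)$ seeds. Conversely, for deletion-only patterns we construct channels of positive capacity on which, with $o(q^2/n^2)$ seeds, all tests and matching rules of degree $o(q^2/n^2)$ fail at every positive rate. Here rules are normalized on independent databases. A weaker bound holds for every repetition distribution. These lower bounds concern low-degree methods, not all algorithms.

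## I. Introduction

Removing names from a database does not protect its users if their records can be linked to correlated public data [1]. The information-theoretic study of such attacks began with known distributions [2], [3]. It was later extended to time-indexed data, whose columns may be deleted or replicated [4].

Bakirtas and Erkip [5], [6] removed the assumption that the distributions are known. They showed that $\omega(\log n)$ matched row pairs, called seeds, suffice to reach the distribution-aware capacity $I(X;Y^S|S)$. Their scheme is efficient because the alphabet size $q$ is fixed. It tries up to $q!$ remappings of the alphabet and estimates a $q\times q$ table from the seeds alone. For a general table, such an estimate takes on the order of $q^2/n$ seeds. Yet in location traces or purchase histories, an entry can take far more values than a record has entries.

In this paper, we let $q$ grow at most polynomially in $n$ and show that the relevant quantity is $q^2/n^2$. Up to powers of $\log n$, the attacker reaches capacity either with that many seeds or with that exponent in an extra factor of running time. The reason is that the unmatched databases contain a noisy high-order tensor power of the unknown table. In the other direction, we exhibit deletion-only instances on which normalized low-degree rules fail when the number of seeds and the degree are both $o(q^2/n^2)$. Under the usual heuristic reading of such bounds, polynomial-time agnostic de-anonymization from polylogarithmically many seeds ends, in the worst case, at $q=n^{3/2+o(1)}$. Without a time limit it remains possible for every polynomial $q$.

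The closest work on unknown distributions of growing dimension concerns Gaussian and linear models. Wang and Hu [7] show that an unknown Gaussian law costs nothing in dimension $o(\sqrt{m\log m})$, using decoders that search over matchings. They and Li [8] prove low-degree testing bounds for unknown rotations, and Gong, Wu and Xu [9] study the detection of hidden linear dependencies. To our knowledge, the dependence of seeds and running time on the alphabet size has not been determined before.

Several of our tools are borrowed. Correlations between column averages, and the cycle expansion of the second moment, come from dependence testing for shuffled samples [10], [11]. Tensor power iteration follows [12]. Our spectral step adapts the Kikuchi method [13], in a form close to that of Hastings [14].

Section II formulates the problem. Section III states both theorems and proves achievability. Section IV proves the converse, and Section V concludes.

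*Notation:* $[n]=\{1,\dots,n\}$, and $e_x$ is a standard basis vector. $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. Logarithms are base 2, and $\tilde O$ hides powers of $\log n$. "W.h.p." means with probability $1-o(1)$. A quantity is *negligible* if it is $n^{-\omega(1)}$ w.h.p.

## II. Problem Formulation

The first two definitions are those of [5], except that the alphabet may grow.

**Definition 1. (Databases and Seeds)** The anonymized database $\mathbf D^{(1)}$ is an $m\times n$ matrix with i.i.d. entries drawn from $p_X$ on $[q]$. The repetition pattern $S^n$ has i.i.d. entries drawn from $p_S$ on $\{0,\dots,s_{\max}\}$, and $\sigma$ is a uniform permutation of $[m]$. These three objects are independent. Row $\sigma(i)$ of $\mathbf D^{(2)}$ is obtained from row $i$ of $\mathbf D^{(1)}$ by replacing its $j$th entry with $S_j$ independent outputs of a channel $p_{Y|X}$ on $[q]$. The boundaries between these blocks are not shown. The *seeds* are $\Lambda$ further matched row pairs, generated independently with the same pattern.

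**Definition 2. (Growth Rate and Success)** The growth rate is $R=\lim_n\frac1n\log m$. A scheme *succeeds* if it outputs a permutation that agrees with $\sigma$ on an expected fraction $1-o(1)$ of the rows. It is *distribution-agnostic* if it uses only the databases, the seeds, $q$ and $s_{\max}$.

We write $C_n=I(X;Y^S|S)$. For fixed distributions, this is the matching capacity even if the distributions and the pattern are known [4].

**Remark 1. (Assumptions)** Throughout, $0<R<\infty$ and $q\le n^{O(1)}$. The distribution $p_S$ is fixed, with $\delta=p_S(0)<1$. The distributions $p_X$ and $p_{Y|X}$ may vary arbitrarily with $n$. Implied constants may depend on $R$, $p_S$ and the exponent bounding $q$.

For the converse, $p_X$ is known and the channel is drawn from a prior. Let $\mathbb P$ be the resulting law. Let $\mathbb Q$ be the law obtained by replacing $\mathbf D^{(1)}$ with an independent copy, so that the databases describe unrelated users. The seeds have the same law under both.

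**Definition 3. (Degree)** A real function has *degree at most $D$* if it is a sum of terms, each involving at most $D$ rows of $\mathbf D^{(2)}$. A term may depend arbitrarily on those rows, on all of $\mathbf D^{(1)}$, on the seeds and on $S^n$.

This class contains every polynomial of degree $D$ in the indicators of the database entries.

**Definition 4. (Matching Rule)** A *degree-$D$ matching rule* is an $m\times m$ matrix $(f_{il})$ of functions of degree at most $D$ such that
$$\mathbb E_{\mathbb Q}\sum_{i,l}f_{il}^2\le m. \tag{1}$$
Its *overlap* is $\mathbb E_{\mathbb P}\sum_i f_{i\sigma(i)}$.

Condition (1) relaxes the requirement that the output be a permutation matrix. Perfect matching has overlap $m$, while the constant rule $f_{il}=m^{-1/2}$ has overlap $\sqrt m$. Given the pattern, a pairwise typicality test trained on the seeds, as in [5], has degree one. For such a test, (1) bounds the expected number of false alarms.

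**Remark 2. (Scope)** Failure at degree $(\log m)^{1+c}$ for some $c>0$ is commonly taken as evidence against polynomial-time algorithms [15]. This is a heuristic, and some formal versions of it are false [16]. None of our proofs assumes it. Since (1) is imposed under $\mathbb Q$, our bound also differs from a bound on the low-degree mean squared error of [17].

## III. Main Results and Achievability

Let
$$\ell=\left\lceil \frac{q^2\log^{15}n}{n^2}\right\rceil .$$

**Theorem 1. (Achievability)** Under the assumptions of Remark 1, there are distribution-agnostic schemes that succeed whenever $R<\liminf_n C_n$ and use

**(a)** no seeds and time $m^{O(1)}2^{O(\ell\log^3n)}$, which is $m^{O(1)}$ if $q\le n^{3/2}/\log^9n$; or

**(b)** $\ell$ seeds and time $m^{O(1)}$.

**Theorem 2. (Low-Degree Converse)** Under the assumptions of Remark 1, let $D=D_n\ge1$ and suppose that either

**(a)** $q$ is even, $s_{\max}=1$, and $\Lambda+D=o(q^2/n^2)$; or

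**(b)** $q$ is a power of two, $p_S$ is arbitrary, and $n\Lambda+D=o(q/n)$.

Then there are a distribution $p_X$ and a prior on channels, all with $C_n\ge1-\delta-o(1)$, for which the following holds at every $R>0$. Every degree-$D$ matching rule has overlap at most $(1+o(1))\sqrt m$. Moreover, uniformly over $f$ of degree at most $D$,
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\,(\mathbb E_{\mathbb Q}f^2)^{1/2}. \tag{2}$$

To compare the theorems, let $q=\Theta(n^\kappa)$. For $\kappa<3/2$, capacity is reached in polynomial time without seeds. For $\kappa>3/2$, it is reached in polynomial time with $\tilde O(n^{2\kappa-2})$ seeds. With $o(n^{2\kappa-2})$ seeds, on the instances of Theorem 2(a), rules of degree $(\log m)^{1+c}$ with $c<2\kappa-3$ do asymptotically no better than the constant rule. Theorem 1(a) applies to these same instances when $R<1-\delta$, so the failure is not caused by a lack of information.

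We now prove Theorem 1. Sections III-A to III-C estimate the channel assuming that $S^n$ is known. Section III-D removes this assumption and matches the rows.

### A. A Permutation-Invariant Tensor

Put $w_X(x)=p_X(x)+1/q$ and $w_Y(y)=p_Y(y)+1/q$. We will estimate the matrix
$$K_{xy}=\frac{p_{X,Y}(x,y)-p_X(x)p_Y(y)}{\sqrt{w_X(x)w_Y(y)}},$$
which we also regard as a vector in $\mathbb R^{q^2}$. Write $\chi=\|\mathbf K\|$ and $v=\mathbf K/\chi$.

By Cauchy–Schwarz, the $\ell_1$ distance $\Delta$ between $p_{X,Y}$ and $p_Xp_Y$ is at most $2\chi$. If $\Delta\le1/2$, continuity of entropy [18, Theorem 17.3.3] gives $I(X;Y)\le\Delta\log(q^2/\Delta)$. Since $R<C_n\le s_{\max}I(X;Y)$ and $\log q=O(\log n)$, we have $\chi\ge1/\log^2n$ for large $n$. Set
$$h=\lceil\log^2n\rceil,\qquad d=2h,\qquad b=\lfloor n/\log^3n\rfloor,\qquad N=b^d .$$
Then $(nq)^d=m^{o(1)}$, and
$$\varepsilon\triangleq\frac{1+q^2/\ell}{b^2\chi^4}=O(1/\log n). \tag{3}$$

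W.h.p. at least $2db$ columns are retained, and we condition on such a pattern. Keep the first replica of each retained column. Arrange the first $2db$ retained columns into $d$ groups of $b$ pairs. For a given user and pair of columns, with entries $X,X'$ and noisy copies $Y,Y'$, define
$$\xi=\operatorname{diag}(2w_X)^{-1/2}(e_X-e_{X'}),\qquad \zeta=\operatorname{diag}(2w_Y)^{-1/2}(e_Y-e_{Y'}).$$
These vectors are centered and satisfy
$$\|\xi\|^2,\|\zeta\|^2\le q,\qquad \mathbb E\xi\xi^\top\preceq\mathbf I,\qquad \mathbb E\zeta\zeta^\top\preceq\mathbf I,\qquad \mathbb E\xi\zeta^\top=\mathbf K. \tag{4}$$

An index $U\in[b]^d$ selects one pair from each group. Let $\xi_{i,U}$ and $\zeta_{i,U}$ be the tensor products of the $d$ corresponding vectors of user $i$. Define
$$A_U=\frac1{\sqrt m}\sum_i\xi_{i,U},\qquad B_U=\frac1{\sqrt m}\sum_i\zeta_{i,U},\qquad \mathbf T=\frac1N\sum_UA_U\otimes B_U .$$
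The sums over users can be computed without knowing $\sigma$. By grouping each $X$-index with its $Y$-index, we regard $\mathbf T$ as an element of $(\mathbb R^{q^2})^{\otimes d}$.

The scheme uses weights $\hat w_X,\hat w_Y$ formed from the empirical distributions $\hat p_X,\hat p_Y$ of the first column of each database. By Hoeffding's inequality, w.h.p. these are entrywise within $m^{-1/3}$ of the true values.

**Lemma 1. (Spiked Tensor)** With either true or empirical weights, on a suitable probability space
$$\mathbf T=\mathbf K^{\otimes d}+\mathbf Z+\mathbf W,$$
where $\|\mathbf W\|\le m^{-1/4}$ w.h.p. and $\mathbf Z$ is independent of the seeds. For every convex $\Phi$,
$$\mathbb E\,\Phi(\mathbf Z)\le\mathbb E\,\Phi\Big(\frac2N\sum_Ug_U\otimes g'_U\Big), \tag{5}$$
where the $g_U,g'_U$ are independent standard Gaussian vectors in $\mathbb R^{q^d}$.

*Proof.* With true weights, $\mathbb E\|\mathbf T\|\le q^d=m^{o(1)}$. Empirical weights multiply each entry by $1+O(dqm^{-1/3})$ w.h.p. We absorb this change into $\mathbf W$ and use true weights from now on.

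Zhai [19, Theorem 1.1] proved the following. The normalized sum of $m$ i.i.d. centered vectors in $\mathbb R^a$, each of norm at most $L$, is within Wasserstein-2 distance $5\sqrt a\,L(1+\ln m)/\sqrt m$ of the Gaussian with the same covariance. Apply this to $(\xi_{i,U},\zeta_{i,U})_U$, with $a=L^2=2Nq^d$. It lets us replace $(A_U,B_U)_U$ by a Gaussian family while changing $\mathbf T$ by $m^{-1/2+o(1)}$ in expected norm. The coupling does not involve the seeds.

If $U\ne U'$, each of them contains a column pair that the other does not. Their vectors are therefore uncorrelated, so their Gaussian counterparts are independent. By (4), $A_U$ and $B_U$ have covariances at most $\mathbf I$, and $\mathbb EA_U\otimes B_U=\mathbf K^{\otimes d}$. Let $\mathbf Z$ be the centered Gaussian version of $\mathbf T$.

Take an independent copy $(A'_U,B'_U)_U$ of the Gaussian family. Put $A_U^\pm=(A_U\pm A_U')/\sqrt2$, and define $B_U^\pm$ likewise. Then
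$$A_U\otimes B_U-A'_U\otimes B'_U=A_U^+\otimes B_U^-+A_U^-\otimes B_U^+,$$
and the plus family is independent of the minus family. Jensen's inequality and convexity give
$$\mathbb E\Phi(\mathbf Z)\le\mathbb E\Phi\Big(\frac2N\sum_UA_U^+\otimes B_U^-\Big).$$
Add independent Gaussians to raise both covariances to $\mathbf I$. A second application of Jensen's inequality gives (5). ∎

### B. Seedless Channel Estimation

For a $q^2\times q^2$ matrix $M$, let $J(M)=\frac1\ell\sum_{t=1}^\ell M^{(t)}$, where $M^{(t)}$ applies $M$ to the $t$th factor of $(\mathbb R^{q^2})^{\otimes\ell}$. Define a linear map from tensors to matrices by
$$\mathcal J(v_1\otimes\dots\otimes v_{2h})=J(v_1v_2^\top)\otimes\dots\otimes J(v_{2h-1}v_{2h}^\top).$$
The seedless estimator computes a top unit eigenvector of the symmetric part of $\mathcal J(\mathbf T)$. It reshapes this vector into a matrix whose rows are indexed by the first tensor factor, and returns a leading left singular vector $\hat v$. The matrix $\mathcal J(\mathbf T)$ has dimension $q^{d\ell}$, so this takes time $2^{O(\ell\log^3n)}$.

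**Lemma 2. (Seedless Estimation)** The error $\min_\pm\|\hat v\pm v\|$ is negligible.

*Proof.* The signal is $\mathcal J(\mathbf K^{\otimes d})=\chi^dJ(vv^\top)^{\otimes h}$. The matrix $J(vv^\top)$ is an average of $\ell$ commuting projections, whose ranges intersect in the line through $v^{\otimes\ell}$. Hence the signal has top eigenvector $v^{\otimes h\ell}$ and spectral gap $\chi^d/\ell$.

The matrix $\mathcal J(\mathbf W)$ is an average of operators, each of which is a matricization of $\mathbf W$ tensored with an identity. Thus $\|\mathcal J(\mathbf W)\|_{\rm op}\le m^{-1/4}$ w.h.p.

For $\mathbf Z$ we use the iterated noncommutative Khintchine inequality, which goes back to Haagerup and Pisier; see [20, Theorem 2.4]. For $a\times a$ matrices $M_{ij}$ with $i,j\in[L]$, and independent standard Gaussians $g_i,g'_j$, it states that
$$\mathbb E\Big\|\sum_{i,j}g_ig'_jM_{ij}\Big\|_{\rm op}\le O(\log(a+L))\,\varsigma .$$
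Here $\varsigma$ is the largest of $\|\sum M_{ij}M_{ij}^\top\|_{\rm op}^{1/2}$, $\|\sum M_{ij}^\top M_{ij}\|_{\rm op}^{1/2}$, and the operator norms of the block matrices $(M_{ij})_{i,j}$ and $(M_{ji})_{i,j}$.

For $\alpha=(x,x')\in[q]^2$, let $E_\alpha^t$ apply $e_xe_{x'}^\top$ to the first half of the $t$th factor $\mathbb R^q\otimes\mathbb R^q$. Let $F_\alpha^t$ apply it to the second half. Every $E$ commutes with every $F$. For each $U$, the coefficient matrices of $\mathcal J(g_U\otimes g'_U)$ are the $h$-fold tensor products of
$$J_{\alpha\alpha'}=\frac1\ell\sum_tE_\alpha^tF_{\alpha'}^t .$$
Both $\sum_\alpha E_\alpha^t(E_\alpha^{t'})^\top$ and $\sum_\alpha(E_\alpha^t)^\top E_\alpha^{t'}$ equal $q\mathbf I$ if $t=t'$. Otherwise they swap two tensor factors and have norm one. The same holds for $F$. Therefore
$$\Big\|\sum_{\alpha,\alpha'}J_{\alpha\alpha'}J_{\alpha\alpha'}^\top\Big\|_{\rm op},\ \Big\|\sum_{\alpha,\alpha'}J_{\alpha\alpha'}^\top J_{\alpha\alpha'}\Big\|_{\rm op}\le\frac{\ell q^2+\ell^2}{\ell^2}=1+\frac{q^2}\ell .$$

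The block matrix $(J_{\alpha\alpha'})_{\alpha,\alpha'}$ is $1/\ell$ times the product of $(E_\alpha^t)_{\alpha,t}$ and $(F_{\alpha'}^t)_{t,\alpha'}$. By the same identities, each of these factors has squared operator norm at most $q+\ell$. The block matrix thus has norm at most $1+q/\ell\le\sqrt{2(1+q^2/\ell)}$. The other block arrangement is handled by exchanging $E$ and $F$.

Taking tensor products raises these bounds to the power $h$. The sum over $U$ multiplies the two matrix sums by $N$ and leaves the two block norms unchanged. As $N\ge2^h$, we get $\varsigma\le\sqrt N(1+q^2/\ell)^{h/2}$. Now (3) and (5) give
$$\mathbb E\|\mathcal J(\mathbf Z)\|_{\rm op}\le n^{O(1)}b^{-h}(1+q^2/\ell)^{h/2}=n^{O(1)}\varepsilon^{h/2}\chi^d .$$

Since $h\ge\log^2n$ and $\chi^d\ge m^{-o(1)}$, the total perturbation divided by the gap is negligible. By the Davis–Kahan theorem, the eigenvector is at negligible distance from $\pm v^{\otimes h\ell}$. Its reshaping is then at negligible distance from a unit-norm rank-one matrix with left singular vector $v$, which proves the claim. ∎

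### C. Seeded Channel Estimation

In general, $\ell$ seeds are too few to estimate $\mathbf K$. They do supply a weakly correlated direction, which $\mathbf T$ amplifies.

Let $\mathbf V$ be the average of $\xi\zeta^\top$ over $\ell$ seeds and the $b$ column pairs of the first group. The seeded estimator contracts the first $d-1$ factors of $\mathbf T$ against $\mathbf V/\|\mathbf V\|$. It normalizes the result to obtain $\hat v$.

**Lemma 3. (Seeded Estimation)** The error $\|\hat v-v\|$ is negligible.

*Proof.* First use true weights. Then $\mathbf V$ averages $\ell b$ independent matrices of mean $\mathbf K$. By (4), $\mathbb E(\xi^\top\mathbf K\zeta)^2\le q\,\mathbb E\|\mathbf K\zeta\|^2\le q\chi^2$. Together with (3), this gives
$$\operatorname{Var}\langle\mathbf V,\mathbf K\rangle\le\frac{q\chi^2}{\ell b}\le\sqrt\varepsilon\,\chi^4,\qquad \mathbb E\|\mathbf V\|^2\le\chi^2+\frac{q^2}{\ell b}\le(\sqrt\varepsilon+\varepsilon)b\chi^4 .$$
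Hence, w.h.p., $\langle\mathbf V,\mathbf K\rangle\ge\chi^2/2$ and $\|\mathbf V\|\le\sqrt b\,\chi^2/4$. On this event,
$$r\triangleq\langle\mathbf V,\mathbf K\rangle/\|\mathbf V\|\ge2/\sqrt b. \tag{6}$$

The signal contracts to $r^{d-1}\mathbf K$, whose squared norm is at least $4^{d-1}b\chi^2/N\ge4^{d-1}/N$. Given the seeds, (5) bounds the expected squared norm of the contracted $\mathbf Z$ by $4q^2/N$. The ratio of noise to signal is therefore negligible.

Finally, $\mathbf W$ and the use of empirical weights in $\mathbf V$ change the contraction by $O(m^{-1/4})$ w.h.p. This is negligible relative to the signal, because $N=m^{o(1)}$. ∎

### D. De-Anonymization Scheme

Let $\tau=1/(q^2n^3)$. The scheme proceeds as follows.

1. Enumerate the patterns $s^n\in\{0,\dots,s_{\max}\}^n$ that fit the width of $\mathbf D^{(2)}$ and retain at least $2db$ columns. For each, compute $\hat v$ as in Section III-B for part (a), or Section III-C for part (b).

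2. For each pattern and each $\gamma\in\tau\mathbb Z\cap[-q,q]$, form
$$\tilde p(x,y)=\hat p_X(x)\hat p_Y(y)+\gamma\sqrt{\hat w_X(x)\hat w_Y(y)}\,\hat v_{xy},\qquad \bar p=\tau\lceil\tilde p/\tau\rceil+3\tau .$$
Let $\bar p_X$ denote the row sums of $\bar p$. Keep the *candidate* $(s^n,\bar p)$ if $\tau\le\bar p\le2$ and $\bar p_X\ge\hat p_X+\tau/2$ entrywise.

3. For each candidate, split each row $y$ of $\mathbf D^{(2)}$ into blocks $y_j$ of lengths $s_j$. Put $\bar p(y_j|x)=\prod_{t=1}^{s_j}\big(\bar p(x,y_{j,t})/\bar p_X(x)\big)$. Join a row $x^n$ of $\mathbf D^{(1)}$ to $y$ if
$$\prod_{j:s_j\ge1}\frac{\bar p(y_j|x_j)}{\sum_x\bar p_X(x)\bar p(y_j|x)}\ge nm. \tag{7}$$

4. Find a maximum matching in each candidate's bipartite graph. Output the largest one, completed arbitrarily to a permutation.

There are $2^{O(n)}=m^{O(1)}$ candidates, so the running times are as claimed. It remains to show that no candidate admits many wrong pairs and that some candidate admits almost all correct pairs.

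*Wrong pairs.* W.h.p. every kept candidate has $\bar p_X\ge p_X$. Condition on $S^n$, and fix any pattern $s^n$ and any table with entries in $\tau\mathbb Z\cap[\tau,2]$ that has this property. For each fixed $y$, the left side of (7) has mean at most one over an independent row $X^n$. Thus the expected number of wrong edges is at most $m/n$.

The size of the largest matching made of wrong edges changes by at most two when one user's two rows are changed. By McDiarmid's inequality, it exceeds $2m/n$ with probability at most $e^{-m/(2n^2)}$. There are only $2^{n^{O(1)}}$ patterns and tables. So w.h.p. no matching of any kept candidate has more than $2m/n$ wrong pairs.

*Correct pairs.* By (4), $\chi\le q$. By Lemma 2 or Lemma 3, w.h.p. the true pattern and a suitable $\gamma$ give $|\tilde p-p_{X,Y}|\le2\tau$ entrywise. The resulting candidate is kept, and it satisfies
$$p_{X,Y}+\tau\le\bar p\le p_{X,Y}+6\tau. \tag{8}$$

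Fix any table satisfying (8), and consider a correct row pair $(X^n,Y)$ under the true pattern. Except with probability $1/n$, all entries satisfy $p_X(X_j)\ge1/(qn^2)$, and hence $\bar p_X(X_j)\le(1+6/n)p_X(X_j)$. The product of the numerators in (7) is then at least $e^{-6s_{\max}}p(Y|X^n,S^n)$.

The product of the denominators, summed over $y$, is at most $(1+6/n^3)^n\le2$. By Markov's inequality, it is at most $n\,p(Y|S^n)$ except with probability $2/n$. Outside these two events, the logarithm of the left side of (7) is at least
$$\sum_{j=1}^n\log\frac{p(X_j|Y_j,S_j)}{p_X(X_j)}-O(\log n).$$
The summands are i.i.d., with mean $C_n$ and variance $O(\log^2q)$. Since $R<\liminf C_n$, this expression exceeds $\log(nm)$ w.h.p.

Thus, w.h.p. over $S^n$, a correct edge is present with conditional probability $1-o(1)$, uniformly over tables satisfying (8). Given $S^n$, the users are independent. Hoeffding's inequality and the same union bound show that w.h.p. every such table on the grid has $(1-o(1))m$ correct edges.

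The output matching therefore has $(1-o(1))m$ edges w.h.p., of which at most $2m/n$ are wrong. This proves Theorem 1. ∎

## IV. Low-Degree Converse

Section IV-A gives a criterion for the failure of low-degree rules, and Section IV-B verifies it for two families of channels. Section IV-C relates the testing bound (2) to general schemes.

### A. A Trace Criterion

Index the channels of the prior by $\theta$. Assume that the law of $Y^s$ does not depend on $\theta$ for any $s\le s_{\max}$. Let $\mathcal G$ consist of $S^n$, the seeds, and some function of these and $\theta$ revealed by a genie. Given $\mathcal G$, draw $\theta,\theta'$ independently from the posterior. On the support of $p_X$, define the stochastic matrices
$$\Gamma_s(x,x')=\sum_{y^s}p_\theta(y^s|x)\,p_{\theta'}(x'|y^s).$$

**Lemma 4. (Trace Criterion)** Suppose there are random variables $\mu\in[0,1]$ and $\psi\ge n\mu^2$ such that, for all $s\le s_{\max}$ and $t\ge2$,
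$$|\operatorname{tr}\Gamma_s-1|\le\psi/n,\qquad |\operatorname{tr}\Gamma_s^t-1|\le\mu^t. \tag{9}$$
Suppose also that, for some $\nu\ge D+1$, some $\eta=o(1)$ and a constant $C$,
$$\mathbb E\,e^{\nu\psi/\eta}\le C^\nu. \tag{10}$$
Then (2) holds, and every degree-$D$ matching rule has overlap at most $(1+o(1))\sqrt m$.

*Proof.* Condition on $\mathcal G$. Under $\mathbb Q$, the $2m$ rows $X_i,Y_l$ are independent. Let $1+\phi_\theta(x,y)$ be the density of a matched row pair relative to an independent pair. The function $\phi_\theta$ is centered in each argument. Given $\theta$, the density of the databases relative to $\mathbb Q$ is
$$L_\theta=\frac1{m!}\sum_\pi\prod_i\big(1+\phi_\theta(X_i,Y_{\pi(i)})\big)=\sum_{r=0}^mL_{\theta,r},$$
where
$$L_{\theta,r}=\frac{(m-r)!}{m!}\sum_{\mathcal M}\prod_{(i,l)\in\mathcal M}\phi_\theta(X_i,Y_l)$$
and $\mathcal M$ ranges over matchings of size $r$. For $r>D$, the term $L_{\theta,r}$ is orthogonal to every function of degree at most $D$.

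The products belonging to two matchings are orthogonal unless the matchings cover the same rows. If they do, their union is a collection of alternating cycles. There are $\binom mr^2r!$ choices for the first matching, so
$$\mathbb E_{\mathbb Q}[L_{\theta,r}L_{\theta',r}]=\frac1{r!}\sum_{\pi}\ \prod_{\text{cycles }O\text{ of }\pi}c_{|O|}, \tag{11}$$
where $\pi$ ranges over permutations of $[r]$. With indices taken cyclically, the cycle weights are
$$c_t=\mathbb E_{\mathbb Q}\prod_{i=1}^t\phi_\theta(X_i,Y_i)\phi_{\theta'}(X_{i+1},Y_i)=\prod_{j=1}^n\operatorname{tr}\Gamma_{S_j}^t-1 .$$
To see the last equality, replace each $\phi$ by $1+\phi$. This adds exactly one, because every other proper subset of the cycle's edges has a vertex of degree one and contributes zero. The resulting expectation factors over the columns into the stated traces.

By (9), $|c_1|\le e^\psi-1$. For $t\ge2$, convexity gives
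$$|c_t|\le e^{n\mu^t}-1\le\mu^{t-2}(e^\psi-1).$$
Put $\beta=\sqrt\psi\,e^{2\psi}$. Then $\mu\le\beta$ and $e^\psi-1\le\min(\beta,\beta^2)$, so $|c_t|\le\beta^t$ for all $t$. Consequently, (11) is at most $\beta^r$ in absolute value.

For $\eta\le1/4$, we have $\beta\le\sqrt\eta\,e^{\psi/\eta}$. By (10) and Jensen's inequality,
$$\mathbb E\beta^r\le(C\sqrt\eta)^r\qquad(1\le r\le D+1). \tag{12}$$

Averaging over $\mathcal G$, the function $\sum_{r=1}^D\mathbb E_{\theta|\mathcal G}L_{\theta,r}$ has squared $L^2(\mathbb Q)$ norm at most $\sum_{r=1}^D\mathbb E\beta^r=o(1)$. Its inner product with $f$ is $\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f$. This proves (2).

Next, the law of the databases restricted to the event $\sigma(i)=l$ has density
$$\frac1m\,\mathbb E_{\theta|\mathcal G}\big[(1+\phi_\theta(X_i,Y_l))L_\theta^{-il}\big],$$
where $L_\theta^{-il}$ is the density of the remaining $m-1$ rows on each side. Discarding the terms of $L_\theta^{-il}$ with $r>D$ does not change the inner product with $f_{il}$. By (11) and (12), what remains has squared norm at most
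$$m^{-2}\,\mathbb E\Big[(1+\beta)\sum_{r=0}^D\beta^r\Big]=(1+o(1))m^{-2}.$$
Cauchy–Schwarz over all $m^2$ pairs, together with (1), bounds the overlap by $(1+o(1))\sqrt m$. ∎

### B. Hard Obfuscation Distributions

Write $q=2k$.

*Proof of Theorem 2(a).* A symbol consists of a tag in $[k]$ and a sign. Let $X=(a,u)$ be uniform, and let $\theta$ be a $k\times k$ matrix of independent uniform signs. The channel draws a uniform tag $z$ and outputs
$$Y=(z,\ u\,\theta_{az}\,e),$$
where $e$ is an independent sign with fixed mean $\rho\in(0,1]$. The output is uniform for every $\theta$. Taking $\rho=1$ gives $C_n=1-\delta$, but the argument works for every $\rho$.

The genie reveals $\theta_{az}$ for the at most $n\Lambda$ matched tag pairs in the seeds. The tags are independent of $\theta$, so the other entries remain independent and uniform. Hence
$$|\langle\theta,\theta'\rangle|\le n\Lambda+|H|,$$
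where, given $\mathcal G$, $H$ is a sum of at most $k^2$ independent uniform signs.

Every power of $\Gamma_0$ has trace one. With $M=\rho^2\theta\theta'^\top/k^2$, a direct calculation gives
$$\Gamma_1((a,u),(a',u'))=\frac1{2k}+\frac{uu'}2M_{aa'},\qquad \operatorname{tr}\Gamma_1^t=1+\operatorname{tr}M^t .$$
For $t\ge2$, we have $|\operatorname{tr}M^t|\le\|M\|^t\le(\|\theta\|_{\rm op}/k)^t$. Thus (9) holds with
$$\mu=\frac{\|\theta\|_{\rm op}}k,\qquad \psi=\frac n{k^2}\big(n\Lambda+|H|+\|\theta\|_{\rm op}^2\big).$$

Take $\nu=\Lambda+D+1$ and $\eta=n\sqrt\nu/k=o(1)$. Then
$$\frac{\nu\psi}\eta=\eta\Lambda+\frac{\sqrt\nu}k|H|+\frac{\sqrt\nu}k\|\theta\|_{\rm op}^2 .$$
Hoeffding's lemma gives $\mathbb Ee^{2\sqrt\nu|H|/k}\le2e^{2\nu}$.

Marginally, $\theta$ is a uniform sign matrix. Therefore $\Pr(\|\theta\|_{\rm op}>C'(\sqrt k+t))\le2e^{-t^2}$ for an absolute constant $C'$ [21, Theorem 4.4.5]. It follows that $\mathbb Ee^{c\|\theta\|_{\rm op}^2}\le e^k$ for an absolute $c>0$. Since $2\sqrt\nu/k\le c$ for large $n$, Jensen's inequality gives $\mathbb Ee^{2\sqrt\nu\|\theta\|_{\rm op}^2/k}\le e^{2\sqrt\nu/c}$. Cauchy–Schwarz now yields (10), and Lemma 4 applies. ∎

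In this family, the joint law of two replicas depends on $\theta$. The next family hides $\theta$ from any number of replicas.

*Proof of Theorem 2(b).* Let $X$ be uniform on $k$ symbols, identified with $\mathbb F_2^{\log k}$, and let $\theta$ be a uniform permutation of them. The channel draws a uniform $z\in\mathbb F_2^{\log k}$ and outputs
$$Y=(z,\ \langle z,\theta(X)\rangle).$$
Since $\theta(X)$ is uniform, the law of $Y^s$ does not depend on $\theta$. Also, $C_n\ge(1-\delta)I(X;Y)=(1-\delta)(1-1/k)$.

In a step of $\Gamma_s$ from $x$ to $x'$, the difference $\theta'(x')-\theta(x)$ is uniform on the orthogonal complement of $s$ uniform vectors. It equals zero with probability between $1/k$ and $2^s/k$. By symmetry, all nonzero values are equally likely. Therefore
$$\Gamma_s=\lambda\Pi+(1-\lambda)\frac{\mathbf 1\mathbf 1^\top}k,\qquad \operatorname{tr}\Gamma_s^t=1+\lambda^t(\operatorname{tr}\Pi^t-1),$$
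where $0\le\lambda\le2^s/k$ and $\Pi$ is the permutation matrix of $\theta'^{-1}\theta$.

The genie reveals $\theta(x)$ for the at most $n\Lambda$ input symbols in the seeds. The remaining values form a uniform bijection. Hence $\operatorname{tr}\Pi\le n\Lambda+H$, where $H$ counts the fixed points of a uniform permutation. The factorial moments of $H$ are at most one, so $\mathbb Ee^H\le e^{e-1}$.

Using $|\operatorname{tr}\Pi^t-1|\le k$, we obtain (9) with
$$\mu=2^{s_{\max}}/\sqrt k,\qquad \psi=4^{s_{\max}}n(n\Lambda+H+1)/k .$$
Take $\nu=n\Lambda+D+1$ and $\eta=4^{s_{\max}}n\nu/k=o(1)$. Then $\nu\psi/\eta\le\nu+H$, which gives (10). ∎

**Remark 3. (Tightness in the Seed Size)** The seed condition for (2) in Theorem 2(a) is optimal up to powers of $\log n$. With $\ell$ seeds, the true pattern and the true weights, the function $f=\langle\mathbf T,(\mathbf V/\|\mathbf V\|)^{\otimes d}\rangle$ has degree one. By (4), $\mathbb E_{\mathbb Q}f=0$ and $\mathbb E_{\mathbb Q}f^2\le1/N$. Since $d$ is even, (6) gives $\mathbb E_{\mathbb P}f=\mathbb Er^d\ge(1-o(1))2^d/\sqrt N$.

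### C. From Matching to Testing

Both proofs above hold for every fixed pattern. In particular, (2) remains true after appending a column with $S_{n+1}=1$. The next lemma shows that any useful matching scheme, of whatever form, solves that testing problem.

**Lemma 5. (Reduction)** In either family, suppose a scheme with running time $T$ matches at least $m^{2/3}$ rows correctly with $\mathbb P$-probability at least $c>0$. With the appended column, there is a test of running time $T+m^{O(1)}$ that accepts with probability at least $c-o(1)$ under $\mathbb P$ and $o(1)$ under $\mathbb Q$.

*Proof.* Run the scheme without the appended column to obtain $\hat\sigma$. Let $X_i^*,Y_l^*$ be the appended entries. For each $(x,y)$, compute
$$\sum_i\big(\mathbf 1[X_i^*=x]-p_X(x)\big)\big(\mathbf 1[Y^*_{\hat\sigma(i)}=y]-p_Y(y)\big).$$
Accept if one of these sums exceeds $m^{3/5}$ in absolute value.

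Condition on $\theta$, $\sigma$ and $\hat\sigma$. Each summand is bounded by one and shares a user with at most two others, so each sum has variance at most $3m$. Under $\mathbb Q$, all means vanish. Under $\mathbb P$, the mean is the number of correct matches times $p_{X,Y}(x,y)-p_X(x)p_Y(y)$. In both families, this difference has magnitude $\Omega(q^{-2})$ for some $(x,y)$. Chebyshev's inequality and a union bound over the $q^2$ sums complete the proof. ∎

## V. Conclusion

We have studied distribution-agnostic de-anonymization at positive growth rates over alphabets of at most polynomial size. The distribution-aware rate is achievable without seeds, and in polynomial time for $q\le n^{3/2}/\log^9n$. For larger alphabets, $\tilde O(q^2/n^2)$ seeds restore polynomial time. On a deletion-only family, normalized low-degree rules fail when both the seed size and the degree are $o(q^2/n^2)$, which agrees with both schemes up to powers of $\log n$. When replicas occur with positive probability, our converse is weaker, and the correct threshold remains open.

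## References

[1] A. Narayanan and V. Shmatikov, "Robust de-anonymization of large sparse datasets," *IEEE Symp. Security and Privacy*, 2008.

[2] D. Cullina, P. Mittal, and N. Kiyavash, "Fundamental limits of database alignment," *ISIT*, 2018.

[3] F. Shirani, S. Garg, and E. Erkip, "A concentration of measure approach to database de-anonymization," *ISIT*, 2019.

[4] S. Bakirtas and E. Erkip, "Database matching under noisy synchronization errors," arXiv:2301.06796.

[5] S. Bakirtas and E. Erkip, "Distribution-agnostic database de-anonymization under synchronization errors," *WIFS*, 2023, arXiv:2309.14484.

[6] S. Bakirtas and E. Erkip, "Distribution-agnostic database de-anonymization under obfuscation and synchronization errors," arXiv:2404.01366.

[7] R. Wang and J. Hu, "Matching Gaussian databases with unknown geometry: from database alignment to graph alignment," arXiv:2612.35029.

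[8] Z. Li, "A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials," preprint, 2025.

[9] S. Gong, Y. Wu, and J. Xu, "The broken-sample problem revisited II: Detecting hidden linear dependencies," arXiv:2611.29186.

[10] V. Paslev and W. Huleihel, "Testing dependency of unlabeled databases," arXiv:2311.05874.

[11] S. Jiao, Y. Wu, and J. Xu, "The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions," arXiv:2503.14619.

[12] E. Richard and A. Montanari, "A statistical model for tensor PCA," *NeurIPS*, 2014.

[13] A. S. Wein, A. El Alaoui, and C. Moore, "The Kikuchi hierarchy and tensor PCA," *FOCS*, 2019.

[14] M. B. Hastings, "Classical and quantum algorithms for tensor principal component analysis," *Quantum*, vol. 4, 237, 2020.

[15] S. B. Hopkins, *Statistical Inference and the Sum of Squares Method*, Ph.D. thesis, Cornell University, 2018.

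[16] R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari, "The quasi-polynomial low-degree conjecture is false," *FOCS*, 2025.

[17] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, vol. 50, 2022.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[19] A. Zhai, "A high-dimensional CLT in $W_2$ distance with near optimal convergence rate," *Probab. Theory Related Fields*, vol. 170, 2018, arXiv:1602.05565.

[20] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel, "Matrix chaos inequalities and chaos of combinatorial type," *STOC*, 2025, arXiv:2412.18468.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
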